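# The price of correlated samples in estimating the Frobenius norm of a covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one $p\times n$ matrix-variate normal matrix whose columns are identically distributed but possibly correlated. We estimate $A_p=p\|\Sigma\|_F^2/(\operatorname{tr}\Sigma)^2$, where $\Sigma$ is the covariance matrix of a column. Under the bounded eigenvalue and row-wise $\ell_\tau$ conditions of Chen and Liu (2018), with $0<\tau<2$, we construct estimators with error of order
$$\min\{(n\log n)^{-(1-\tau/2)},\ n^{-1/2}+p/n^2\}$$
for every $p\ge c_0n$. We prove a matching minimax lower bound when $\log p$ is at most a power of $n$ determined by $\tau$. The rate stops deteriorating as $p$ grows, which settles their question of consistent estimation with no upper bound on $p$. Without the sparsity condition we find the minimax rate for every $p\ge c_0n$, and consistency is then possible if and only if $p=o(n^2)$.

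## 1. Introduction

Many high-dimensional tests are calibrated by the squared Frobenius norm of a covariance matrix $\Sigma=(\sigma_{ij})_{p\times p}$. With $n$ independent Gaussian samples, bounded eigenvalues and $p\gtrsim n$, this quantity can be estimated with relative error $O_P(1/n)$ (Bai and Saranadasa, 1996; Chen and Qin, 2010). Microarray samples, however, are often correlated (Efron, 2009). The usual model is then
$$\mathbf X=(X_1,\dots,X_n)\sim N(\mu\mathbf 1',\Sigma\otimes\Psi),\qquad \psi_{kk}=1, \tag{1}$$
so that each column is $N(\mu,\Sigma)$ and $\operatorname{Cov}(X_k,X_l)=\psi_{kl}\Sigma$. All of $\mu$, $\Sigma$ and $\Psi$ are unknown.

Chen and Liu (2018) test $\Psi=I$ in this model. Their test needs an estimator of
$$A_p=p\|\Sigma\|_F^2/(\operatorname{tr}\Sigma)^2$$
that remains consistent when $\Psi\ne I$. For matrices with rows bounded in $\ell_\tau$, they obtain the error $(\log p/n)^{\min(1,2-\tau)/2}$ by thresholding, which requires $\log p=o(n)$. In the remark after their Theorem 2.4 they ask for a consistent estimator with no restriction on $p$.

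We ask a sharper question: *how much accuracy is necessarily lost because the samples may be correlated?* The obstacle is what Efron called leakage. Let $B_n=\|\Psi\|_F^2/n$. The mean square of the sample correlations is roughly $A_p/p+B_n/n$, so correlation among variables and correlation among samples enter it in the same way. We determine how well they can be separated.

1. We construct an estimator with error $(n\log n)^{-(1-\tau/2)}$, however large $p$ is. The factor $\log p$ in the numerator of the earlier bound becomes a factor $\log n$ in the denominator. For $\tau<1$ the power of $n$ also improves.
2. A second estimator needs no sparsity and has error $n^{-1/2}+p/n^2$.
3. The better of the two is minimax rate optimal up to stretched-exponential dimension. Thus the rate $1/n$ for independent samples is lost by a power of $n$, for every $\tau>0$.
4. Without sparsity, the two kinds of correlation can be separated exactly when $p=o(n^2)$.

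We know of no improvement on the bound of Chen and Liu, and of no lower bound that reflects the unknown $\Psi$. Fan, Rigollet and Wang (2015) obtain minimax rates for independent samples under a global sparsity constraint. Zhou (2014) estimates both factors in (1) when their inverses are sparse. Hoff (2016) shows that fully invariant tests of $\Psi=I$ are trivial when $p\ge n-1$.

Our first estimator builds on the use of characteristic functions to estimate an unknown noise level in the Gaussian sequence model (Jin and Cai, 2007; Comminges et al., 2021; Kotekal and Gao, 2024), where logarithmic gains also occur. Carpentier and Verzelen (2019) remove an unknown variance by applying a linear functional to the log characteristic function. Here the $p^2$ correlations are dependent, and their null law is unknown and not Gaussian. The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), applied to the jumps of two matrix-valued random walks of the kind introduced by Kac (1956).

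We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^k}$ for the norm of a random variable. The matrix units are $e_{ij}$, and $H=I-\mathbf 1\mathbf 1'/n$. A prime denotes transposition without conjugation. Constants $c,C$ depend only on $\tau$ and on the constants $M,c_0$ below. Limits are taken as $n\to\infty$, and $O_P$ bounds for estimators are uniform over the parameter class.

Section 2 treats weakly sparse matrices and Section 3 removes sparsity. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Estimation under weak sparsity

Fix $M>1$ and $c_0>0$, and assume throughout that $p\ge c_0n$. The following conditions are those of Chen and Liu.

**(C1)** The eigenvalues of $\Sigma$ and $\Psi$ lie in $[M^{-1},M]$.

**(C2)** For a given $0<\tau<2$, $\max_i\sum_j|\sigma_{ij}|^\tau\le M$ and $\max_k\sum_l|\psi_{kl}|^\tau\le M$.

Let $\Theta_\tau$ be the set of parameters in (1) that satisfy both conditions, and $\Theta_2$ the set that satisfy (C1). Put
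$$r_1=(n\log n)^{-(1-\tau/2)},\qquad r_2=n^{-1/2}+p/n^2,\qquad \tau_*=\tau\wedge(2-\tau).$$

### 2.1. Construction of the estimators

Let $N=n-1$, and let the columns of $Q\in\mathbb R^{n\times N}$ be an orthonormal basis of $\mathbf 1^\perp$. Denote the rows of $Y=\mathbf XQ$ by $y_i$, and define
$$\hat\varphi(s)=\sum_{i,j=1}^pw_iw_j\cos(s\sqrt N\hat\rho_{ij}),\qquad \hat\rho_{ij}=\frac{y_i'y_j}{\|y_i\|\|y_j\|},\qquad w_i=\frac{\|y_i\|^2}{\|Y\|_F^2}.$$
Let $L$ be the absolute constant of Lemma A.3. Put $\eta=\tau_*/20$ and $t=\sqrt{2\eta\log n}/(LM)$. There are unique constants $\kappa_0,\dots,\kappa_L$, not depending on $t$, such that
$$\mathcal TF=t^{-2}\sum_{l=0}^L\kappa_lF(lt)-F''(0)$$
vanishes on even polynomials of degree at most $2L$.

The motivation is as follows. The effect of $\Psi$ on $\log\hat\varphi$ is very nearly a polynomial, which $\mathcal T$ removes. A pair with correlation $\theta/\sqrt N$ contributes a multiple of $\cos(s\theta)-1$, which $\mathcal T$ maps to $\theta^2+O(t^{\tau-2}|\theta|^\tau)$.

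A polynomial of fixed degree is not accurate enough for very large $p$, but then the samples can be whitened. Let $\tilde\varphi$ be $\hat\varphi$ computed from $Y(Y'Y)^{-1/2}$. Let $\zeta/\sqrt N$ be a coordinate of a uniform unit vector in $\mathbb R^N$, and put
$$\alpha=E\cos(t\zeta),\qquad \beta=-\operatorname{Cov}(\cos(t\zeta),\zeta^2)/\operatorname{Var}(\zeta^2).$$
Our first estimator is
$$\hat A^{\rm cf}=\begin{cases}\dfrac pN\,\mathcal T\log\hat\varphi,&p\le n^{12},\\[2mm] \dfrac p{N\beta}\,\{\tilde\varphi(t)-\alpha\},&p>n^{12}.\end{cases}$$
If a logarithm is undefined, we set $\hat A^{\rm cf}=1$.

The second estimator uses the fact that all samples have the same distribution. With $D_k=\|X_k-\bar X\|^2$ and $\bar D=n^{-1}\sum_kD_k$, let
$$\hat A^{\rm len}=\frac{p}{2n\bar D^2}\sum_{k=1}^n(D_k-\bar D)^2 .$$

### 2.2. Rates of convergence

**Theorem 2.1.** *Let $0<\tau<2$. On $\Theta_\tau$, for all $p\ge c_0n$, we have $\hat A^{\rm cf}-A_p=O_P(r_1)$.*

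The proof uses nothing about $\Psi$ except its eigenvalue bounds.

**Theorem 2.2.** *On $\Theta_2$ we have $\hat A^{\rm len}-A_p=O_P(r_2)$ and $\bar D/\operatorname{tr}\Sigma=1+O_P(1/n)$.*

Note that $1\le A_p\le M^2$ and $\|\Sigma\|_F^2=A_p(\operatorname{tr}\Sigma)^2/p$. By the second assertion of Theorem 2.2, all our upper and lower bounds also hold for the relative error in estimating $\|\Sigma\|_F^2$.

**Remark.** Proposition 2.3 of Chen and Liu shows that their statistic, normalized by the true $A_p$ and centered at $4\log n-\log\log n$, has an extreme value limit when $\Psi=I$, (C1) holds and $p\ge c_0n$. By Theorem 2.1, substituting $\hat A^{\rm cf}$ multiplies this statistic by $1+o_P(1/\log n)$ throughout $\Theta_\tau$. The null limit therefore holds for the feasible statistic with no upper bound on $p$.

### 2.3. Optimality

**Theorem 2.3.** *Let $0<\tau<2$ and $c_0n\le p\le\exp(n^\gamma)$ for some $\gamma<\tau_*/2$. There is $c>0$ such that*
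$$\liminf_{n\to\infty}\ \inf_{\hat A}\ \sup_{\Theta_\tau}P\{|\hat A-A_p|\ge c\,(r_1\wedge r_2)\}\ge\tfrac13 .$$

For $\tau\le1$ the minimax rate is thus $r_1$ in this whole range. For $1<\tau<2$ there are three phases:

| Dimension | $p\le n^{3/2}$ | $n^{3/2}\le p\le n^2r_1$ | $p\ge n^2r_1$ |
|---|---|---|---|
| Rate | $n^{-1/2}$ | $p/n^2$ | $(n\log n)^{-(1-\tau/2)}$ |

In the proof, one prior puts more correlation among the rows and the other puts more among the columns. Both build it up by many small operations on pairs. To second order, the row and column operations have the same effect on the law of the data. Moment matching makes the higher orders negligible.

## 3. Estimation without sparsity

Independent samples need no condition like (C2). The next result shows that correlated samples do need one once $p$ reaches $n^2$.

**Theorem 3.1.** *There is $c>0$ such that, for all $p\ge c_0n$,*
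$$\liminf_{n\to\infty}\ \inf_{\hat A}\ \sup_{\Theta_2}P\{|\hat A-A_p|\ge c\,(1\wedge r_2)\}\ge\tfrac13 .$$
*The projection of $\hat A^{\rm len}$ onto $[1,M^2]$ attains this rate. In particular, a uniformly consistent estimator exists if and only if $p=o(n^2)$.*

## 4. Discussion

The upper bounds and Theorem 3.1 hold in every dimension $p\ge c_0n$. Theorem 2.3 restricts $\log p$ because every row of our random matrices must satisfy (C2). We have not proved that $r_1$ is optimal beyond that range.

The constant $L$, the exponent $12$ and the constant in $t$ were chosen for the proofs, and $t$ depends on $\tau$ and $M$. A practical version would need a data-driven choice of these quantities. We report no simulations.

## Appendix A. Proofs for Section 2

### A.1. Proof of Theorem 2.1

The estimator is scale invariant, so we may write $y_i=\sqrt{a_i}\,\Gamma^{1/2}g_i$. Here $a_i=p\sigma_{ii}/\operatorname{tr}\Sigma$, and $\Gamma\propto Q'\Psi Q$ has trace $N$. The $g_i$ are jointly Gaussian and centered, with $\operatorname{Cov}(g_i,g_j)=\rho_{ij}I_N$, where $\Omega=(\rho_{ij})$ is the correlation matrix of $\Sigma$. The $a_i$ and the eigenvalues of $\Gamma$ and $\Omega$ lie in $[M^{-2},M^2]$. Also
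$$\sum_ia_i=p,\qquad A_p=p^{-1}\sum_{i,j}a_ia_j\rho_{ij}^2,\qquad \sum_j|\rho_{ij}|^\tau\le C.$$

Put $q(x)=x'\Gamma x/N$ and $z(x,y)=x'\Gamma y/\sqrt{Nq(x)q(y)}$. Define the kernels
$$h^s(x,y)=q(x)q(y)\cos(sz(x,y)),\qquad h^\star(x,y)=q(x)q(y)z(x,y)^2=(x'\Gamma y)^2/N.$$
From now on, $x$ and $y$ are independent $N(0,I_N)$ vectors. For a kernel $h$ let
$$\mathcal V(h)=\frac1p\sum_{i,j}a_ia_jh(g_i,g_j),\qquad h_\rho(x)=E_y\,h(x,\rho x+\sqrt{1-\rho^2}\,y).$$
Write $\varphi_x(s)=h^s_0(x)$, $\varphi=E\varphi_x$ and $B=\operatorname{tr}(\Gamma^2)/N=-\varphi''(0)\le M^2$. Direct computation gives
$$h^\star_\rho-h^\star_0=\rho^2\,\frac{(x'\Gamma x)^2-x'\Gamma^2x}{N},\qquad E(h^\star_\rho-h^\star_0)=(N+B)\rho^2,\qquad E(h^0_\rho-h^0_0)=\frac{2B\rho^2}{N}. \tag{2}$$

Call a symmetric kernel $f$ *$\Lambda$-admissible* if $f(x,cy)=c^2f(x,y)$ for all real $c$, and $|f(x,y)|\le\Lambda\|x\|^2\|y\|^2/N^2$. The next three lemmas are proved in Appendix B.

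**Lemma A.1.** *Let $f$ be $\Lambda$-admissible with $\Lambda\ge1$, and let $h=f$ or $h=f+h^\star$. Then*
$$|E\mathcal V(f)-pEf_0|\le C\Lambda N^{\tau/2},\qquad \operatorname{Var}\mathcal V(h)\le C\{p\operatorname{Var}h_0+\Lambda^2(1+N^\tau/p)\}.$$

**Lemma A.2.** *For $0\le s\le Lt$ and $|\rho|\le1$,*
$$|Eh^s_\rho-\varphi(s)|\le C\{|\varphi(s)|t^\tau+t^3N^{-\tau/10}\}\,|\sqrt N\rho|^\tau .$$

**Lemma A.3.** *There is an absolute constant $L$ such that, for large $n$, $\varphi(lt)\ge n^{-\eta}/2$ for $0\le l\le L$, and*
$$|\mathcal T\log\varphi|+\|\mathcal T(\varphi_x/\varphi)\|_{L^2}\le CN^{-12}.$$

Consider any kernel of the form
$$h=h^\star+d_0h^0+t^{-2}\sum_{l=1}^Ld_l\,\frac{h^{lt}}{\varphi(lt)},\qquad |d_l|\le C,\quad Eh_0=0,\quad p\operatorname{Var}h_0\le C. \tag{3}$$
By (2), Lemmas A.2 and A.3, and $\eta<\tau/10$,
$$Eh_\rho=N\rho^2+O(t^{\tau-2}|\sqrt N\rho|^\tau).$$
Summing over pairs gives $E\mathcal V(h)/N=A_p+O(r_1)$. Lemma A.1 with $\Lambda=CN^\eta$ bounds the standard deviation of $\mathcal V(h)/N$ by $CN^{\eta-1}(1+N^{(\tau-1)/2})=o(r_1)$. Hence
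$$\mathcal V(h)/N=A_p+O_P(r_1). \tag{4}$$

*The case $p\le n^{12}$.* Define the even function $D(s)=\mathcal V(h^s)/\{p\varphi(s)\}-1$. Since $\hat\varphi$ is proportional to $\varphi(1+D)$, Lemma A.3 gives
$$\hat A^{\rm cf}=\frac pN\,\mathcal T\log(1+D)+O(1/N).$$
We have $p\,\mathcal TD=\mathcal V(h)$, where $h$ is obtained by applying $\mathcal T$ to $s\mapsto h^s/\varphi(s)$. This kernel satisfies (3), because $h_0=\mathcal T(\varphi_x/\varphi)$ has mean $\mathcal T1=0$ and is small by Lemma A.3.

It remains to linearize the logarithm. Lemma A.1 and (2) give
$$D(lt)=O_P\{N^\eta(p^{-1/2}+N^{\tau/2}/p)\}=o_P(1),\qquad \mathcal V(h^\star)/p=B+O_P(p^{-1/2}+N/p).$$
Also $D(0)=\{p^{-1}\sum a_iq(g_i)\}^2-1=O_P((Np)^{-1/2})$. Therefore
$$D''(0)=B\{1+D(0)\}-\mathcal V(h^\star)/p=O_P(p^{-1/2}+N/p).$$
With probability tending to one,
$$\frac pN|\mathcal T\log(1+D)-\mathcal TD|\le\frac{Cp}N\Big\{\max_lD(lt)^2+|D(0)D''(0)|\Big\}.$$
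The right side is $O_P\{N^{2\eta-1}(1+N^{\tau-1})\}=o_P(r_1)$, and (4) completes this case.

*The case $p>n^{12}$.* Put $k(z)=z^2-1+(\cos(tz)-\alpha)/\beta$, so that $Ek(\zeta)=E\zeta^2k(\zeta)=0$. For any positive definite $\Gamma$, let $h[\Gamma]=q(x)q(y)k(z(x,y))$, with $q$ and $z$ computed from $\Gamma$.

Whitening replaces $\Gamma$ by $W=(p^{-1}\sum a_ig_ig_i')^{-1}$. For this choice $\mathcal V(h^0)=\mathcal V(h^\star)=p$ identically, so
$$\hat A^{\rm cf}=\mathcal V(h[W])/N.$$

For $\Gamma=I$ we have $\varphi(t)=\alpha$. Coupling $\zeta=\sqrt Ny_1/\|y\|$ with the first coordinate $y_1$ of $y$ gives
$$\alpha=e^{-t^2/2}+O(tN^{-1/2}),\qquad \beta=\tfrac12t^2e^{-t^2/2}+O(tN^{-1/2}).$$
Thus $h[I]$ satisfies (3), with $h[I]_0\equiv0$. By (4), it suffices to show that $\mathcal V(h[W])-\mathcal V(h[I])=O_P(1)$.

The function $\rho\mapsto k(\sqrt N\rho)$ and its first three derivatives are $O(N^2)$ on $[-1,1]$. Hence, for $\|\Gamma-I\|\le1/2$, the derivatives of $h[\Gamma]$ of order at most three, in symmetric directions of unit Frobenius norm, are $CN^2$-admissible.

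For each $u$, the function $h[I](u,\cdot)$ is orthogonal under $N(0,I)$ to all polynomials of degree at most two. By symmetry it is enough to test against $1$, $\|y\|^2$ and $(u'y)^2$, and these cases follow from the two properties of $k$.

For symmetric $F$, the density of $N(0,I+sF)$ relative to $N(0,I)$ is a quadratic polynomial plus a remainder of $L^2$ norm $O(s^2)$. Consequently, as $s\to0$,
$$E_yh[I+sF](x,y)=O(s^2),\qquad E\,h[I+sF](x,y)=O(s^4).$$
So each first derivative $f$ at $I$ has $f_0\equiv0$, and each second derivative has $Ef_0=0$. Lemma A.1 bounds $\|\mathcal V(f)\|_{L^2}$ by $CN^3$ and $CN^2\sqrt p$ respectively.

The gradient and Hessian of $\Gamma\mapsto\mathcal V(h[\Gamma])$ at $I$ therefore have Euclidean norms $O_P(N^4)$ and $O_P(N^4\sqrt p)$. The third directional derivatives are $O_P(N^2p)$, uniformly on $\|\Gamma-I\|\le1/2$. Since $\|W-I\|_F=O_P(N/\sqrt p)$, Taylor's formula gives
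$$\mathcal V(h[W])-\mathcal V(h[I])=O_P(N^6/\sqrt p)=O_P(1).\qquad\square$$

### A.2. Proof of Theorem 2.2

Let $\tilde\Psi=H\Psi H$. Then $\tilde\psi_{kk}=1-2(\Psi\mathbf 1)_k/n+\mathbf 1'\Psi\mathbf 1/n^2$, so $\sum_k(\tilde\psi_{kk}-1)^2\le C/n$. Write
$$\sqrt{p/2}\,(D_k/\operatorname{tr}\Sigma-1)=\xi_k+b_k,\qquad b_k=\sqrt{p/2}\,(\tilde\psi_{kk}-1).$$
Each $\xi_k$ is a centered Gaussian quadratic form with variance $A_p\tilde\psi_{kk}^2$ and bounded fourth moment. Also $\|b\|^2\le Cp/n$.

Apply inequality (9) below to the standardized columns of $\Sigma^{-1/2}\mathbf XH$. It gives
$$\|\xi\|^2/n=A_p+O_P(n^{-1/2}),\qquad \bar\xi=O_P(n^{-1/2}),\qquad b'H\xi=O_P(\|b\|).$$
Thus $\|H(\xi+b)\|^2/n=A_p+O_P(r_2)$ and $\bar D/\operatorname{tr}\Sigma=1+O_P(1/n)$. The result follows because $\hat A^{\rm len}=(\operatorname{tr}\Sigma/\bar D)^2\|H(\xi+b)\|^2/n$. $\square$

### A.3. Proof of Theorem 2.3

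Let $\delta>0$ be a small constant. The constants $C$ below do not depend on it. Put
$$r=\delta(r_1\wedge r_2),\qquad \epsilon=r/p,\qquad K=2\lceil\log n\rceil .$$
We distinguish two cases.

* **Case A:** $\tau\le1$ or $p\le n^{3/2}$. Then $r\sqrt n\le2\delta$.
* **Case B:** $\tau>1$ and $p>n^{3/2}$. Then $n^2\epsilon\le2\delta$.

In both cases $\epsilon n\sqrt p\le C\delta$.

*A signed measure.* By Bernstein's inequality for derivatives, every polynomial $P$ of degree at most $K$ satisfies
$$|P(0)|\le2\max_{1/(4K)\le|u|\le1}|P(u)|.$$
The Hahn–Banach theorem and symmetrization give a symmetric signed measure $\lambda$ on this set, of total variation at most $2$, with $\int P\,d\lambda=P(0)$ for all such $P$. Let $\nu_b$ be $\epsilon\theta^{-2}$ times the image of $\lambda$ under $u\mapsto\theta=bu$. It is supported on $b/(4K)\le|\theta|\le b$, and
$$\int\theta^2d\nu_b=\epsilon,\qquad\int\theta^2d|\nu_b|\le2\epsilon,\qquad\int\theta^kd\nu_b=0\quad(3\le k\le K). \tag{5}$$
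Its positive and negative parts $\nu_b^\pm$ are symmetric. Put $\epsilon_\pm=\int\theta^2d\nu_b^\pm$, so that $\epsilon_+-\epsilon_-=\epsilon$.

*The jumps.* On the row side let $(d,d')=(p,n)$, and on the column side let $(d,d')=(n,p)$. On each side put $b=c_1\sqrt{K/d'}$, where $c_1$ is the absolute constant of Lemma A.5. For $1\le i,j\le d$ define
$$G^\pm_{ij}(\theta)=\sin\theta\,(e_{ij}\pm e_{ji})+(\cos\theta-1)(e_{ii}+e_{jj}).$$
A row jump maps $\mathbf X$ to $(I+G)\mathbf X$, and hence $\Sigma$ to $(I+G)\Sigma(I+G)'$. A column jump acts in the same way on $\mathbf X'$ and $\Psi$.

Let $\nu_{ij}=\nu_b$ for $i\ne j$. Let $\nu_{ii}=0$, except that $\nu_{ii}=\nu_{\sqrt\epsilon}$ on the column side in Case B. There $\sqrt\epsilon\le b$ for large $n$.

For $\varsigma\in\{+,-\}$, the Markov kernel $\mathcal K_\varsigma$ performs at most one of the following jumps:

* the row jump $G_{ij}^{\varsigma}(\theta)$ with probability $\nu_{ij}^+(d\theta)/m$, or $G_{ij}^{-\varsigma}(\theta)$ with probability $\nu_{ij}^-(d\theta)/m$;
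* the column jump $G_{ij}^{-\varsigma}(\theta)$ with probability $\nu_{ij}^+(d\theta)/m$, or $G_{ij}^{\varsigma}(\theta)$ with probability $\nu_{ij}^-(d\theta)/m$.

Here $m$ is any integer large enough that these probabilities sum to at most one. Starting from $(I,I)$, independent steps produce $(\Sigma_l,\Psi_l)$ for $0\le l\le m$. Let $\Delta\in\mathbb R^n$ be the diagonal of $\Psi_m-I$. The next two lemmas are proved in Appendix B.

**Lemma A.4.** *For small $\delta$ and either sign $\varsigma$, the following hold.*

*(i) Let $\mathcal G$ be the event that every $S\in\{\Sigma_l,\Psi_l:l\le m\}$ satisfies*
$$\|S-I\|\le1/\log n,\qquad\max_k\sum_j|S_{kj}|^\tau\le(1+M)/2. \tag{6}$$
*For every $\gamma'<\tau_*/2$ and large $n$, $P(\mathcal G^c)\le Cp\exp(-n^{\gamma'})$.*

*(ii) $A_p(\Sigma_m)=1+8p\epsilon_\varsigma+o_P(r)$.*

*(iii) In Case A, $E\|\Delta\|^21_{\mathcal G}\le Cn^2\epsilon^2$. In Case B, $E\|\Delta\|^21_{\mathcal G}\le Cn\epsilon$ and $\max_k|\Delta_k|=O_P(n^{-1}\log n)$.*

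**Lemma A.5.** *Let $P_{\Sigma,\Psi}=N(0,\Sigma\otimes\Psi)$. If $c_1$ is small enough and $\|\Sigma-I\|,\|\Psi-I\|\le1/2$, then*
$$m\|P_{\Sigma,\Psi}(\mathcal K_+-\mathcal K_-)\|_{TV}\le C(\delta+1/n).$$

*Comparison of the priors.* When $\mu=0$ and $(\Sigma,\Psi)=(\Sigma_m,\Psi_m)$, the marginal law of the data is $P_{I,I}\mathcal K_\varsigma^m$. Markov kernels contract total variation, so telescoping gives
$$\|P_{I,I}\mathcal K_+^m-P_{I,I}\mathcal K_-^m\|_{TV}\le\sum_{l<m}E_+\|P_{\Sigma_l,\Psi_l}(\mathcal K_+-\mathcal K_-)\|_{TV}\le C\delta+o(1). \tag{7}$$
On $\mathcal G$ we used Lemma A.5. Off $\mathcal G$, each norm is at most $C\sum|\nu_{ij}|(\mathbb R)/m\le(np)^C/m$. This contribution is negligible by Lemma A.4(i) with $\gamma'>\gamma$.

*Restoring the unit diagonal.* In Case A, on $\mathcal G$, replace $\Psi_m$ by its correlation matrix $\Psi^*$. By (6), the resulting parameter lies in $\Theta_\tau$ for large $n$. Since $\|\Psi^*-\Psi_m\|_F\le C\|\Delta\|$, Pinsker's inequality shows that the marginal law moves in total variation by at most
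$$C\sqrt p\,E\|\Delta\|1_{\mathcal G}\le C\epsilon n\sqrt p\le C\delta .$$

In Case B, use instead
$$\Psi^*=\Psi_m-\tfrac12(\Delta\mathbf 1'+\mathbf 1\Delta'). \tag{8}$$
This matrix has unit diagonal. The correction has operator norm at most $\sqrt n\|\Delta\|$, whose mean square on $\mathcal G$ is at most $C\delta$. Its rows have $\ell_\tau$ norm at most $n^{1/\tau}\max_k|\Delta_k|=o_P(1)$. So the corrected parameter lies in $\Theta_\tau$ with probability at least $1-C\delta-o(1)$, and we make the replacement only on that event.

Since $H\Psi^*H=H\Psi_mH$, the law of $\mathbf XH$ is unchanged. Now give $\mu$ an independent $N(0,v^2I)$ prior. As $v\to\infty$, the law of $(\mathbf XH,\bar X)$ approaches the product of the law of $\mathbf XH$ and $N(0,v^2I)$ in total variation. Hence (7) persists for large $v$.

In both cases we have two priors, each giving mass at least $1-C\delta-o(1)$ to $\Theta_\tau$. Their marginal laws are within $C\delta+o(1)$ in total variation. Under them, $A_p$ is within $o_P(r)$ of two numbers that differ by $8r$. Testing which number is closer to $\hat A$ shows that
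$$\sup_{\Theta_\tau}P(|\hat A-A_p|\ge3r)\ge\tfrac12-C\delta-o(1).$$
Taking $\delta$ small proves the theorem. $\square$

## Appendix B. Proofs of the technical lemmas

### B.1. Proof of Lemma A.1

We use two standard inequalities for standard Gaussian vectors $g_i$ with $\operatorname{Cov}(g_i,g_j)=\rho_{ij}I$:
$$\operatorname{Var}\sum_jf_j(g_j)\le\|\Omega\|\sum_j\operatorname{Var}f_j(g_j), \tag{9}$$
$$\operatorname{Var}F\le\|\Omega\|\|\Omega^{-1}\|\sum_iE\operatorname{Var}(F\mid g_j,\ j\ne i). \tag{10}$$

For (9), expand in Hermite polynomials. Degree $k\ge1$ contributes quadratic forms in $(\rho_{ij}^k)$, whose norm is at most $\|\Omega\|$ by Schur's inequality.

Inequality (10) is the spectral gap of the Gaussian Gibbs sampler (compare Amit, 1996). In the first Wiener chaos, let $\Pi_i$ project onto the orthogonal complement of $\{g_j:j\ne i\}$. The spectrum of $\sum_i\Pi_i$ is that of $\Omega^{-1}$ rescaled to unit diagonal, so it is bounded below by $(\|\Omega\|\|\Omega^{-1}\|)^{-1}$. On the $k$th chaos, the conditional expectation is $(I-\Pi_i)^{\otimes k}$. Summing $I-(I-\Pi_i)^{\otimes k}\succeq\Pi_i\otimes I^{\otimes(k-1)}$ over $i$ proves (10).

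Apply (10) to $\mathcal V(h)$. The $i$th term is at most the variance of the part of $\mathcal V(h)$ that involves $g_i$. Decompose that variance by conditioning on $g_i$, and apply (9) to the conditional law, whose covariance still has bounded condition number. We obtain
$$\operatorname{Var}\mathcal V(h)\le Cp\operatorname{Var}h_0+\frac C{p^2}\sum_i\Big(\sum_j\operatorname{sd}(h_{\rho_{ij}}-h_0)\Big)^2+\frac C{p^2}\sum_{i\ne j}E\operatorname{Var}(h(g_i,g_j)\mid g_i). \tag{11}$$

Let $f$ be $\Lambda$-admissible. Put $\omega=1+\|x\|^2/N$ and $v=\rho/\sqrt{1-\rho^2}$. Homogeneity, evenness and a shift of the Gaussian measure give
$$f_\rho(x)=(1-\rho^2)E_y\big[f(x,y)\cosh(vx'y)\,e^{-v^2\|x\|^2/2}\big].$$
The weight inside the expectation has mean one and variance $\cosh(v^2\|x\|^2)-1$. If $N\rho^2\omega\le1/2$, Cauchy–Schwarz gives $|f_\rho-f_0|\le C\Lambda\omega^2N\rho^2$. Otherwise we use $|f_\rho|+|f_0|\le C\Lambda\omega^2$. Together these bounds yield
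$$\|f_\rho-f_0\|_{L^2}\le C\Lambda(1\wedge N\rho^2)\le C\Lambda|\sqrt N\rho|^\tau.$$
This proves the bound on the mean, and with (11) the variance bound for $h=f$.

For $h^\star$, (2) gives $\operatorname{sd}(h^\star_\rho-h^\star_0)\le C\sqrt N\rho^2$. Also $E\operatorname{Var}(h^\star(g_i,g_j)\mid g_i)\le C(1+N\rho_{ij}^2)$. So $h^\star$ contributes at most $C(1+N/p)\le C$ to the last two terms of (11). $\square$

### B.2. Proof of Lemma A.2

Let $\theta=\sqrt N\rho$. The left side is bounded, so we may assume $|\theta|\le N^{1/10}$. Put $\phi(v)=Eh^s(x,y+vx/\sqrt N)$. This function is even, $\phi(0)=\varphi(s)$, and
$$Eh^s_\rho=(1-\rho^2)\,\phi(\theta/\sqrt{1-\rho^2}).$$

Let $\xi=x'\Gamma y/\sqrt{x'\Gamma x}$, so that $z=\xi/\sqrt{q(y)}$. Shifting $y$ by $vx/\sqrt N$ adds $v\sqrt{q(x)}$ to $\xi$ and leaves $q(y)-\xi^2/N$ unchanged. Write $z_v$ for the shifted value of $z$, and $f=\cos(s\,\cdot)$. Differentiating twice gives
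$$\phi''(v)=E\,q(x)^2\Big[\frac2Nf(z_v)+\frac{z_v}N\Big(1-\frac{z_v^2}N\Big)f'(z_v)+\Big(1-\frac{z_v^2}N\Big)^2f''(z_v)\Big].$$

For $|v|\le2N^{1/10}$, both $q(x)^{\pm1}$ and $q(y+vx/\sqrt N)^{\pm1}$ equal $1+O(N^{-1/2})$ in every $L^k$, and $\xi$ is bounded in every $L^k$. Thus $z_v=z_0+v+O(N^{-2/5})$ in $L^k$. Since $z_0$ is symmetric given $x$,
$$\phi''(v)=-s^2\varphi(s)\cos(sv)+O(t^3N^{-2/5}).$$
Integrating twice gives $\phi(v)=\varphi(s)\cos(sv)+O(t^3N^{-2/5}v^2)$. The lemma follows from $v^2\le CN^{1/5}|v|^\tau$ and $|\cos(sv)-1|\le2|sv|^\tau$. $\square$

### B.3. Proof of Lemma A.3

Take $J=25$ and $L=3J^2$. On even functions define
$$|F|_*=\max_{0\le l\le L}|F(lt)|+|F''(0)|.$$
This seminorm is submultiplicative, and $|\mathcal TF|\le C|F|_*$ for large $n$.

Given $x$, we have $\xi=e'y$, where $e=\Gamma x/\sqrt{x'\Gamma x}$. Put $B_x=\|e\|^2\le M^2$. Expand $q\cos(s\xi/\sqrt q)$ in $q=q(y)$ about $1$, keeping the terms of order $j<J$. The $j$th term is
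$$(q-1)^j\operatorname{Re}\{\pi_j(\mathrm is\xi)e^{\mathrm is\xi}\},$$
where $\pi_j$ is a fixed real polynomial of degree at most $j$, and $\pi_0=1$. The remainder and its first two derivatives in $s$ are bounded by $|q-1|^J$ times a polynomial in $|s|$, $|\xi|$ and $1/q$. Its expectation over $y$ therefore has seminorm at most $N^{-J/2+o(1)}$, uniformly in $x$.

For a polynomial $\Pi$ we have $E_y\Pi(y)e^{\mathrm ise'y}=e^{-B_xs^2/2}E_y\Pi(y+\mathrm ise)$. Moreover
$$q(y+\mathrm ise)-1=q(y)-1+2\mathrm is\,e'\Gamma y/N-s^2e'\Gamma e/N.$$
So the expectation of the $j$th term is $e^{-B_xs^2/2}$ times an even polynomial of degree at most $4j$, with coefficients $O(N^{-j/2})$.

Next expand $e^{-B_xs^2/2}$ in $B_x$ about $B$ to the same order. Here $\|B_x-B\|_{L^k}=O(N^{-1/2})$, and $e^{B(Lt)^2/2}\le n^\eta$. We obtain
$$e^{Bs^2/2}\varphi_x(s)=1+P_x(s)+\mathcal E_x(s).$$
The function $P_x$ is an even polynomial of degree at most $6J$. The $L^2$ norms of $|P_x|_*$ and $|\mathcal E_x|_*$ are at most $N^{-1/2+o(1)}$ and $N^{-J/2+\eta+o(1)}$ respectively.

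Taking expectations proves the lower bound on $\varphi(lt)$. With $P=EP_x$, power series expansions in the seminorm give
$$\log\varphi=-\frac{Bs^2}2-\sum_{j=1}^{J-1}\frac{(-P)^j}j+O(N^{-12}),\qquad \frac{\varphi_x}\varphi=(1+P_x)\sum_{j=0}^{J-1}(-P)^j+O(N^{-12}).$$
The second error is measured in $L^2$. The main terms are even polynomials of degree at most $6J^2=2L$, so $\mathcal T$ annihilates them. $\square$

### B.4. Proof of Lemma A.4

We use Freedman's inequality in the matrix form of Tropp (2011). Suppose a symmetric $d\times d$ martingale starts at zero, has increments of norm at most $a$, and has predictable quadratic variation of norm at most $v$. Then its norm ever reaches $u$ with probability at most $2d\exp\{-u^2/(2v+2au/3)\}$.

Let $S_l$ be $\Sigma_l$ or $\Psi_l$, stopped when (6) first fails. Write $\mathsf E$ for expectation over one step given the past. On both sides $d\epsilon\le Cr$ and $b\le C\sqrt{\log n/n}$.

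*(i)* The increment is $\mathrm dS=GS+SG'+GSG'$, of norm at most $Cb$. Symmetry in $\theta$ gives $\|\mathsf EG\|\le Cd\epsilon/m$. Also $GG'$ and $G'G$ are at most $C\theta^2(e_{ii}+e_{jj})$. Hence
$$\|\mathsf E\,\mathrm dS\|+\|\mathsf E(\mathrm dS)^2\|\le Cd\epsilon/m. \tag{12}$$
The total drift is $O(r)=o(1/\log n)$. So the first bound in (6) fails with probability at most $2d\exp\{-c/((r+b)\log^2n)\}$.

Fix $k$ and put
$$\Phi=\sum_j|S_{kj}|^\tau,\qquad \chi_{ij}=|S_{ki}|^\tau+|S_{kj}|^\tau+1\{k\in\{i,j\}\}.$$
Before stopping, $\sum_{i\ne j}\chi_{ij}\le Cd$ and $\sum_i\chi_{ii}\le C$.

Consider a jump at $(i,j)$. The entries of row $k$ that change contribute at most $C\chi_{ij}$ to $\Phi$. Split the change of this row into its odd and even parts in $\theta$. Their sums of $\tau$th absolute powers are at most $C|\theta|^\tau\chi_{ij}$ and $C|\theta|^{2\tau}\chi_{ij}$.

Subadditivity for $\tau\le1$, or Minkowski's inequality for $\tau>1$, now gives $|\mathrm d\Phi|\le C|\theta|^{\tau\wedge1}\chi_{ij}$. In the same way, the even part alone changes $\Phi$ by at most $C|\theta|^{2(\tau\wedge1)}\chi_{ij}$. For the odd part we use
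$$\tfrac12(|u+v|^\tau+|u-v|^\tau)\le|u|^\tau+|v|^\tau .$$
Thus the average of $\mathrm d\Phi$ over $\pm\theta$ is at most $C|\theta|^\tau\chi_{ij}$. The total drift of $\Phi$ is then at most
$$C\sum_{i,j}\chi_{ij}\int|\theta|^\tau d|\nu_{ij}|\le Cd\epsilon(Kd')^{1-\tau/2}+C\epsilon^{\tau/2}K^2\le C\delta+o(1).$$
This is the step that uses $r\le\delta r_1$.

Since $2(\tau\wedge1)=\tau+\tau_*$, both the increments and the total conditional variance are at most $Cb^{\tau_*}$. The process $\Phi$ starts at $1$. For small $\delta$, it therefore exceeds $(1+M)/2$ with probability at most $2\exp(-cb^{-\tau_*})$. A union bound over $k$ proves (i).

*(ii)* Let $\Xi_l$ be the sum of $2\theta(e_{ij}+e_{ji})$ over the jumps $G^+_{ij}(\theta)$ made up to time $l$. Put $R_l=S_l-I-\Xi_l$. An increment of $R$ has Frobenius norm at most $C|\theta|/\log n$, and its conditional mean is bounded by (12). For the stopped process, uniformly in $l$,
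$$E\|R_l\|_F^2\le C(d^2\epsilon/\log^2n+d^3\epsilon^2)=o(d^2\epsilon),\qquad E\|S_l-I\|_F^2\le Cd^2\epsilon. \tag{13}$$

On the row side, the unstopped $\Xi_m$ is a sum of independent centered matrices with zero diagonal. Direct computation gives
$$E\|\Xi_m\|_F^2=8p(p-1)\epsilon_\varsigma,\qquad \operatorname{Var}\|\Xi_m\|_F^2\le Cp^2\epsilon(b^2+\epsilon)=o((p^2\epsilon)^2).$$
With $\bar\sigma=\operatorname{tr}\Sigma_m/p=1+o_P(1)$, we have $A_p=1+\|\Sigma_m-\bar\sigma I\|_F^2/(p\bar\sigma^2)$. The matrix $\Sigma_m-\bar\sigma I$ is $\Xi_m$ plus the traceless part of $R_m$. This proves (ii).

*(iii)* On the column side, let $\Delta^{(l)}$ and $\varrho^{(l)}$ be the diagonals of $S_l-I$ and $R_l$. A jump at $i\ne j$ changes $\varrho_i$ by
$$\sin^2\theta\,(\Delta_j-\Delta_i)+\sin(2\theta)\,S_{ij}.$$
It changes $\varrho_j$ by the same expression with $i,j$ exchanged, up to the sign of the last term. A jump at $i=j$ changes $\varrho_i$ by $4\theta\Delta_i+O(\theta^2)$ or by $O(\theta^2)$, with $\theta^2\le\epsilon$.

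Let $v=\max_lE\|\Delta^{(l)}\|^2$. By (13), the martingale part of $\varrho$ has mean square at most $C(n^2\epsilon^2+n\epsilon b^2v+n\epsilon^2)$. Its drift in one step has norm at most $C(n\epsilon\|\Delta^{(l)}\|+\sqrt n\,\epsilon)/m$. Hence
$$\max_lE\|\varrho^{(l)}\|^2\le C(n^2\epsilon^2+n\epsilon v),\qquad v\le2\max_lE\|\varrho^{(l)}\|^2+Cn\epsilon .$$
Since $n\epsilon\to0$, it follows that $E\|\varrho^{(m)}\|^2\le Cn^2\epsilon^2$.

In Case A, $\Xi$ has zero diagonal, and we are done. In Case B, each diagonal entry of the unstopped $\Xi_m$ is a sum of independent centered terms bounded by $4\sqrt\epsilon$, with total variance at most $32\epsilon$. The largest of these entries in absolute value is therefore $O_P(\sqrt\epsilon\log n)$. Both claims follow from $n^2\epsilon\le2\delta$. $\square$

### B.5. Proof of Lemma A.5

Let $Z=\Sigma^{-1/2}\mathbf X\Psi^{-1/2}$. For a signed measure $\mathsf Q$ with density $f\in L^2(P_{\Sigma,\Psi})$, define
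$$\hat{\mathsf Q}(T)=\int\exp\{\operatorname{tr}(T'Z)-\tfrac12\operatorname{tr}(T'T)\}\,d\mathsf Q,\qquad T\in\mathbb C^{p\times n}.$$
This transform maps Hermite polynomials to monomials. Consequently, if $T$ has independent standard complex Gaussian entries, then (Bargmann, 1961)
$$\|\mathsf Q\|_{TV}\le\|f\|_{L^2}=\|\hat{\mathsf Q}(T)\|_{L^2}.$$
We treat row jumps. Column jumps give the same formulas with $(T',\Psi)$ in place of $(T,\Sigma)$.

Put $U=\Sigma^{-1/2}T$ and $V=\Sigma^{1/2}T$, with rows $u_i$ and $v_i$, and let $w_i=(u_i,v_i)$. The law after the jump $G=G^\pm_{ij}(\theta)$ has transform $\exp Q^\pm_{ij}(\theta)$, where
$$Q_{ij}^\pm(\theta)=\operatorname{tr}(U'GV)+\tfrac12\operatorname{tr}(U'G\Sigma G'U).$$
We regard this as a function of the free variables $w_i,w_j$. Let
$$F_{ij}(\theta)=\sum_{k\ge2}F_{ij}^{(k)}\theta^k$$
be the even part in $\theta$ of $\exp Q^+_{ij}-\exp Q^-_{ij}$. The transform of $mP_{\Sigma,\Psi}(\mathcal K_+-\mathcal K_-)$ is $\sum_{i,j}\int F_{ij}\,d\nu_{ij}$ for the rows, minus the same expression for the columns.

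*Second order.* Expanding gives, for all $i,j$ including $i=j$,
$$F^{(2)}_{ij}=2(u_i'v_j)(u_j'v_i)+2\sigma_{ij}u_i'u_j .$$
Since $V'U=U'\Sigma U=T'T$,
$$\sum_{i,j}F^{(2)}_{ij}=2\operatorname{tr}\{(T'T)^2\}+2\operatorname{tr}(T'T). \tag{14}$$
This is free of $\Sigma$ and unchanged by transposing $T$. The row and column sums (14) therefore cancel. The identity reflects the classical duality between the left and right actions of general linear groups on matrices (Howe, 1989).

*Decoupling.* The vector $w=(w_i)_{i\le d}$ is circular complex Gaussian with covariance at most $4I$. Adding independent circular Gaussian noise produces a vector $\tilde w$ with covariance exactly $4I$. For an entire function $F$, the mean value property and Jensen's inequality give
$$\|F(w)\|_{L^2}\le\|F(\tilde w)\|_{L^2}=:\|F\|_\sim .$$
The $\tilde w_i$ are independent, and integrating out $\tilde w_i$ amounts to setting it to zero.

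Let $i\ne j$. If $w_j=0$, then $Q^+_{ij}(\theta)=Q^-_{ij}(\theta)$. If $w_i=0$, then $Q^-_{ij}(\theta)=Q^+_{ij}(-\theta)$. In either case $F_{ij}=0$. So the functions $F_{ij}$ and their coefficients are orthogonal in $\|\cdot\|_\sim$ for different unordered pairs.

*Higher orders.* The function $Q^\pm_{ij}(\theta)$ is a sum of $d'$ copies of a quadratic form $\frac12w'\Upsilon(\theta)w$, in disjoint sets of at most four variables. Here $\|\Upsilon(\theta)\|\le C|\theta|$ for small complex $\theta$. Hence, for an absolute constant $C_1$,
$$\|\exp Q^\pm_{ij}(\theta)\|_\sim^2=\det(I-16\Upsilon^*\Upsilon)^{-d'/2}\le\exp(C_1d'|\theta|^2).$$
Choose $c_1$ with $C_1e^4c_1^2\le2$. Cauchy's estimate on the circle $|\theta|=e^2b$ gives $\|F_{ij}^{(k)}\|_\sim\le2e^K(e^2b)^{-k}$. By (5), whenever $\nu_{ij}\neq0$,
$$\Big\|\int F_{ij}\,d\nu_{ij}-\epsilon F_{ij}^{(2)}\Big\|_\sim\le C\epsilon b^{-2}e^{-K}\le C\epsilon d'/n^2 .$$
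Use orthogonality for the pairs $i\ne j$, and the triangle inequality for the at most $d$ diagonal terms. The sum of these remainders has norm at most $C\epsilon dd'/n^2\le C/n$.

*Missing diagonal terms.* On a side where $\nu_{ii}=0$, the term $\epsilon\sum_iF_{ii}^{(2)}$ is absent from (14). Under $\tilde w$ its summands are independent and centered, so its norm is at most $C\epsilon\sqrt d\,d'$. On the row side this is $C\epsilon n\sqrt p\le C\delta$. On the column side it occurs only in Case A, where it is $Cr\sqrt n\le C\delta$. Adding these bounds proves the lemma. $\square$

## Appendix C. Proof for Section 3

The upper bound in Theorem 3.1 follows from Theorem 2.2. For $p\le n^{3/2}$, the lower bound follows from Theorem 2.3 with $\tau=3/2$, since $\Theta_{3/2}\subset\Theta_2$.

Let $p>n^{3/2}$. Put $r=\delta(1\wedge p/n^2)$ and $m=\lceil p/r\rceil$. Let $W_d$ be a standard $d\times d$ Wishart matrix with $m+d$ degrees of freedom. With $\mu=0$, consider the two priors
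$$(\Sigma,\Psi)=(mW_p^{-1},I)\qquad\text{and}\qquad(\Sigma,\Psi)=(I,mW_n^{-1}).$$
Integrating out the Wishart matrix shows that both give $\mathbf X$ a density proportional to
$$\det(I+\mathbf X\mathbf X'/m)^{-(m+p+n)/2}=\det(I+\mathbf X'\mathbf X/m)^{-(m+p+n)/2}.$$
These are the two representations of the matrix $t$ distribution (Dickey, 1967).

With probability tending to one, the singular values of a standard Gaussian $(m+d)\times d$ matrix lie within $2\sqrt d$ of $\sqrt{m+d}$. Thus $\|W_d/m-I\|\le C\sqrt\delta$ for $d=p$ and $d=n$, and (C1) holds with room to spare when $\delta$ is small.

Under the second prior $A_p=1$. Under the first, $A_p-1$ is the variance of the eigenvalues of $\Sigma$ divided by their squared mean. Since $u\mapsto1/u$ is bi-Lipschitz near $1$, with probability tending to one
$$A_p-1\ge\frac c{pm^2}\sum_{i\ne j}(W_p)_{ij}^2\ge cr .$$
The last step is Chebyshev's inequality. The sum has mean $p(p-1)(m+p)$ and variance $O(p^2m^2+p^3m)$.

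Each diagonal entry of $mW_n^{-1}$ is distributed as $m/\chi^2_{m+1}$. So the diagonal $\Delta$ of $mW_n^{-1}-I$ satisfies $E\,n\|\Delta\|^2\le Cn^2/m\le C\delta$. The correction (8) therefore gives a parameter in $\Theta_2$ with probability at least $1-C\delta-o(1)$, and it leaves the law of $\mathbf XH$ unchanged. The diffuse prior on $\mu$ and the testing argument at the end of Section A.3 complete the proof. $\square$
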